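# Exact Bayesian Analysis of the Triad Model for Sparse Clustered Networks: A Universal Negative Triangle Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential random graph model with edge, two-star and triangle terms is a classical model of transitivity. We determine its posterior for large sparse clustered networks, without assuming that the data come from the model. Suppose the network has $N$ actors, density $\rho\to0$, and more open two-paths, by a fixed factor, than a Bernoulli graph of that density. Then the posterior concentrates at $\log(1/\rho)\,(-1,\,2/N,\,-3/N)$. The triangle parameter is therefore negative, and to first order it does not depend on the number of triangles. For bounded mean degree, the limit law has one Gaussian and two exponential components, and the condition on two-paths is sharp. Noisy Langevin Monte Carlo misses this posterior at every constant learning rate, even with $e^N$ inner updates per iteration.

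**MSC2020 subject classifications:** Primary 62F15; secondary 05C80.

**Keywords:** degeneracy, inner Markov chain, intractable normalizing constant, social network, triad census.

## 1 Introduction

Exponential random graph models (ERGMs) explain a social network through counts of small configurations. Let $\mathcal Y$ be the set of simple graphs on $N$ actors, and let $S=(E_1,E_2,T)$ count edges, two-stars and triangles. We study the likelihood

$$
p(y|\theta)=\frac{\exp\{\theta_1E_1(y)+\theta_2E_2(y)+\theta_3T(y)+f(y)\}}{Z(\theta)},\qquad y\in\mathcal Y, \tag{1.1}
$$

where $f$ collects any further terms. The case $f=0$ is the triad model of Frank and Strauss (1986). A positive $\theta_3$ is usually read as evidence of transitivity. Throughout, the prior $\pi(\theta)$ is either flat or $\mathcal N(0,\sigma^2I)$ with $\sigma$ fixed.

Since $Z(\theta)$ is intractable, the posterior $\pi(\theta|y)$ is usually explored with the help of an inner Markov chain on $\mathcal Y$ (Liang, 2010; Caimo and Friel, 2011; Alquier et al., 2016). Zhang and Liang (2024) took this approach to a sparse network of 7,624 LastFM users. They fitted (1.1), with an added degree term, by stochastic gradient Langevin dynamics (SGLD), and obtained $\theta_3\approx3.4$. They had no exact benchmark at that size. This raises the question of the present paper: *what is the exact posterior for a network of this kind?*

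The relevant theory falls into two groups, concerned respectively with degeneracy and with asymptotics at prescribed parameters.

The first group shows that (1.1) tends to put its mass on nearly empty or nearly complete graphs (Strauss, 1986; Handcock, 2003; Park and Newman, 2005; Schweinberger, 2011). Horvát et al. (2015) explain why the fitted model can be multimodal. These results suggest that an estimate will lie near a phase boundary, but they do not identify the point, its signs, or the posterior around it.

In the second group, Chatterjee and Diaconis (2013) treat dense graphs, and Bhamidi et al. (2011) prove slow mixing in that setting. Yin et al. (2016) connect diverging edge and triangle parameters with extremal graph theory, an idea that we also use. Sparse models have been studied with negative parameters (Yin and Zhu, 2017), with degree statistics (Mukherjee, 2020), and with modified triangle terms (Chakraborty et al., 2021; Cook and Dembo, 2022). The preprint arXiv:2612.21916 treats the sparse triad model with a triangle reward and a two-star penalty. The posterior in our main theorem has the opposite signs.

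We obtain three results. First, we locate the posterior at all vanishing densities $\rho\gtrsim1/N$. Second, for bounded mean degree, we find its limit in total variation and the threshold at which $\theta_3$ changes sign. Third, we show that SGLD fails to sample it even with exponentially long inner chains. To our knowledge, this is the first asymptotic description of the triad posterior for sparse clustered data. The main tool is a counting lemma that controls $Z(\theta)$ near a corner of the phase diagram where all complete multipartite graphs compete with the sparse phase.

Section 2 introduces triad coordinates and the sampler. Section 3 states the results, Section 4 returns to the LastFM network, and Section 5 concludes. The proofs are in Appendix A.

## 2 The Triad Model and Noisy Langevin Monte Carlo

### 2.1 Triad Coordinates

Let $T_j(x)$ count the triples of actors that span exactly $j$ edges of $x$. Thus $T_2$ counts open two-paths and $T_3=T$. Put $s_j=T_j/(N-2)$ and $s=(s_1,s_2,s_3)$. Double counting gives

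$$
E_1=s_1+2s_2+3s_3,\qquad E_2=T_2+3T_3. \tag{2.1}
$$

Define $\eta\in\mathbb R^3$ by

$$
\theta_1=-\eta_1,\qquad \theta_2=\frac{2\eta_1-\eta_2}{N-2},\qquad \theta_3=\frac{-3\eta_1+3\eta_2-\eta_3}{N-2}. \tag{2.2}
$$

Then

$$
\theta^TS=-\eta^Ts=-\eta_1E_1+(2\eta_1-\eta_2)s_2+(3\eta_1-\eta_3)s_3. \tag{2.3}
$$

These coordinates suggest the answer. An excess of open two-paths and triangles in the data pushes $\eta_2$ and $\eta_3$ down. When $f=0$, complete bipartite graphs overwhelm the sparse phase once $\eta_2<0$, and the complete graph does so once $\eta_3<0$. The posterior should therefore stop at $\eta_2=\eta_3=0$. There, the only statistic that matters is

$$
T_1=(N-2)E_1-2E_2+3T .
$$

The coefficients $-1,2,-3$ thus come from the inequality $T_1\ge0$, which goes back to the triple counting of Goodman (1959).

### 2.2 The Sampler and Its Inner Markov Chain

We consider the sampler of Zhang and Liang (2024) with a constant learning rate $\epsilon$:

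$$
\theta^{(t+1)}=\theta^{(t)}+\frac\epsilon2D\hat g_t+\mathcal N(0,\epsilon D),\qquad
\hat g_t=S(y)-\frac1m\sum_{i=1}^mS(\tilde y_i)+\nabla\log\pi(\theta^{(t)}). \tag{2.4}
$$

Here $D=I$ or $D=\operatorname{diag}\{1/S_k(y)\}$. The networks $\tilde y_i$ are recorded at predetermined times along an inner chain, which starts at $y$ and targets $p(\cdot|\theta^{(t)})$.

The inner chain may be a single-dyad Gibbs sampler, with fixed or uniformly random scan. It may also be the tie-no-tie (TNT) sampler. With probability $1/2$ each, TNT proposes to delete a uniformly chosen edge or to add a uniformly chosen non-edge, and it accepts by the Metropolis–Hastings rule.

## 3 Posterior Analysis

Let $y_N$ be a deterministic sequence of networks. Write

$$
n=\binom N2,\qquad \rho=\frac{E_1(y_N)}n,\qquad L=\log\frac1\rho,\qquad r_N=\frac{T_2(y_N)}{N^3\rho^2/2}.
$$

The ratio $r_N$ compares the number of open two-paths with its asymptotic expectation in a Bernoulli graph of density $\rho$. We use the following conditions.

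**(C.1)** $\liminf N\rho>0$, and the maximum degree of $y_N$ is $o(N)$.

**(C.2)** The clustering coefficient $C_N=3T(y_N)/E_2(y_N)$ is bounded away from $0$ and $1$.

**(C.3)** Toggling a dyad changes $f$ by at most a constant $B$, and $\liminf r_N>e^{4B}$.

Conditions (C.1) and (C.2) say that the network is sparse and clustered. For the triad model $B=0$, so (C.3) reads $\liminf r_N>1$. If the degrees have mean $d_N$ and variance $v_N$, then

$$
r_N\sim(1-C_N)\Big(1+\frac{v_N-d_N}{d_N^2}\Big). \tag{3.1}
$$

Thus (C.3) holds when the degrees are sufficiently dispersed. Define

$$
\mathcal A_K=\{\theta:\ |\theta_1+L|\le K,\ \ |N\theta_2-2L|\le K,\ \ |N\theta_3+3L|\le K\}.
$$

**Theorem 3.1.** *Assume (C.1)–(C.3). The posterior is proper for large $N$. For every $\alpha>0$ there are $K$ and $N_0$, depending on $f$ only through $B$, such that*

$$
\pi(\mathcal A_K|y_N)\ge1-\alpha\qquad\text{for all }N\ge N_0.
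$$

*In particular, $\pi(\theta_2>0,\ \theta_3<0\,|\,y_N)\to1$.*

For bounded mean degree we can say more. Below, $\mathrm{Exp}(a)$ is the exponential law with rate $a$.

**Theorem 3.2.** *Let $f=0$. Suppose that $2E_1(y_N)/N\to d$, $T_2(y_N)/N\to w_2$ and $T(y_N)/N\to w_3$, with $d,w_2,w_3\in(0,\infty)$.*

*(i) If $w_2>d^2/2$, the posterior law of $\big(\sqrt{E_1(y_N)}\,(\eta_1-L),\ \eta_2,\ \eta_3\big)$ converges in total variation to*

$$
\mathcal N(0,1)\otimes\mathrm{Exp}(w_2-d^2/2)\otimes\mathrm{Exp}(w_3). \tag{3.2}
$$

*The maximum likelihood estimator satisfies $N\hat\theta_2=2L+o(1)$ and $N\hat\theta_3=-3L+o(1)$.*

*(ii) If $w_2<d^2/2$, $\lim v_N>1/4$, and the posterior is proper, then $\pi(\theta_3>c\,|\,y_N)\to1$ for some constant $c>0$.*

The last theorem compares the sampler with its target.

**Theorem 3.3.** *Assume the conditions of Theorem 3.2(i). Run (2.4) with any learning rate $\epsilon=\epsilon_N>0$, any initial law, and at most $e^N$ inner updates per iteration. Then, for every $K$,*

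$$
\lim_{N\to\infty}\ \limsup_{M\to\infty}\ \frac1M\sum_{t<M}\mathbb P(\theta^{(t)}\in\mathcal A_K)=0 .
$$

*Consequently, any stationary law of (2.4) is at total variation distance $1-o(1)$ from the posterior.*

**Remark 3.1.** Because Theorem 3.1 is uniform in $f$, it also covers unknown additional coefficients. Let $f=\psi^TU$, where $U$ contains, for example, degree counts, the geometrically weighted degree (GWD), or bounded covariate effects. Give $\psi$ an independent proper prior, supported where (C.3) holds with a common $B$. Conditioning on $\psi$ gives the same conclusion for $\theta$.

**Remark 3.2.** Formulas (2.2) and (3.2) give an asymptotically exact sampler that needs only three network counts. The limit is not Gaussian, although the posterior is smooth and log-concave on all of $\mathbb R^3$. Similar limits arise at the boundary of a parameter space (Bochkina and Green, 2014). Here the boundary is created by $Z(\theta)$.

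**Remark 3.3.** Theorem 3.3 does not contradict the convergence theorem of Zhang and Liang (2024). That theorem assumes that the curvature of the negative log posterior lies between $q_N$ and $Q_N$, with $Q_N/q_N$ bounded. By the Cramér–Rao and Brascamp–Lieb inequalities, the posterior covariance would then lie between $I/Q_N$ and $I/q_N$. The proof of (3.2) also gives convergence of moments, so $\operatorname{Var}(\theta_1|y_N)\asymp N^{-1}$ and $\operatorname{Var}(\theta_3|y_N)\asymp N^{-2}$. The assumption therefore fails for these networks.

## 4 LastFM Asia Social Network

This network has $N=7{,}624$ and $E_1=27{,}806$ (Rozemberczki and Sarkar, 2020), so $d_N=7.29$ and $L=6.95$. The SNAP repository lists its clustering coefficient as $0.179$. By (3.1), $r_N>1$ as soon as the standard deviation of the degrees exceeds $4.4$. The commonly quoted count of about $4\times10^4$ triangles, which we have not recomputed, gives $r_N\approx2.7$. For the triad model, the leading terms in Theorem 3.1 are then

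$$
(\theta_1,\theta_2,\theta_3)\approx(-6.95,\ 0.0018,\ -0.0027).
$$

This is an asymptotic approximation, and we do not claim an error bound at this $N$.

A finite-sample check is available for the model with the GWD term and a standard Gaussian prior. With their longest inner chain, Zhang and Liang (2024, Table 6) report the estimate $(-9.0889,\,0.0261,\,3.4433,\,1.0312)$. Consider all parameters within $0.1$ of it in each coordinate. They satisfy $3\theta_2+\theta_3\ge3.12$, and $\binom N3>7.38\times10^{10}$. Keeping only the complete graph in $Z$ shows that their log-likelihood is below $-2.2\times10^{11}$. The Bernoulli fit has log-likelihood about $-2.2\times10^5$. By Lemma A.3(b), this neighborhood has posterior probability less than $\exp(-10^{11})$. The reported estimate may describe short simulations started at the data well, but it does not summarize the posterior.

## 5 Conclusion

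For a sparse clustered network with sufficiently dispersed degrees, the triad posterior is located by an extremal graph inequality. To first order, the data enter only through their density. A significantly negative triangle parameter is then no evidence against transitivity. The posterior is confined by dense graphs that an inner chain started at the data does not reach, which explains why SGLD behaves differently.

Several cases remain open. We have not treated the critical case $r_N\to1$, the limit law for growing mean degree, or decreasing learning rates. For $B>0$ we do not expect the constant $e^{4B}$ to be sharp, and we have not verified (C.3) for the LastFM model with the GWD term.

## Appendix A: Proofs

The positive constants $c$ and $C$ do not depend on $N$ and may change between occurrences. We normalize $f$ to vanish at the empty graph, so that $|f|\le BE_1$ and $Z\ge1$. We write $y=y_N$, and $\mathcal L$ for the log-likelihood.

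### A.1 Preliminary Lemmas

The first lemma encodes a graph relative to one well-chosen actor, in the spirit of the pivot method of Ailon et al. (2008).

**Lemma A.1.** *Fix $\delta\in(0,1]$ and let $\ell=\ell_N\to\infty$. For large $N$,*

$$
\sum_{x\in\mathcal Y}\exp\{-\delta E_1(x)-\ell T_1(x)/N\}\le\exp\{C(N+N^2e^{-\ell})\}.
$$

*Proof.* Put $\Phi=\delta E_1+\ell T_1/N$ and $\kappa=\log(4/\delta)$. For an actor $z$ of degree $k_z$, split the other actors into neighbors and non-neighbors of $z$. Let $e_z$ count the edges among the non-neighbors, and let $m_z$ count the non-edges between the two groups. Then $\sum_ze_z=T_1$ and $\sum_zm_z=2T_1$. Hence $\Phi$ is the average over $z$ of

$$
\Phi_z=\tfrac12\delta Nk_z+(\ell-2\kappa)e_z+\kappa m_z ,
$$

whose three terms are nonnegative for large $N$.

First consider graphs with $\Phi\le\delta^2N^2/8$. Each has an actor $z$ with $\Phi_z\le\Phi$, and this actor has $k_z\le\delta N/4$. Fix $z$ and a neighborhood of size $k\le\delta N/4$. Summing $e^{-\Phi_z}$ over the remaining dyads gives at most

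$$
e^{-\delta Nk/2}\;2^{k^2/2}\,(1+e^{-\kappa})^{kN}\,(1+e^{2\kappa-\ell})^{N^2/2}\le\exp\{CN^2e^{-\ell}\}.
$$

There are at most $N2^N$ choices of $z$ and its neighborhood.

Now consider graphs with $\Phi>\delta^2N^2/8$. Those with $T_1\ge N^3/\ell$ contribute at most $2^ne^{-N^2}=o(1)$. The others have $T_1=o(N^3)$. The induced removal lemma (Alon et al., 2000) states that a graph with $o(N^3)$ induced copies of a fixed three-vertex graph can be cleared of all of them by toggling $o(N^2)$ dyads. A graph with $T_1=0$ is complete multipartite, and there are at most $N^N$ such graphs. So only $e^{o(N^2)}$ graphs remain, each of weight at most $e^{-\delta^2N^2/8}$. Their total is $o(1)$. ∎

Put $\Delta=L^2\rho N$, and let $\mathcal G$ be the set of graphs with maximum degree at most $\Delta+1$. Under (C.1), $L\Delta/N=L^3\rho\to0$. Also $\Delta/\log N\to\infty$, as one sees by treating $\rho\le N^{-1/2}$ and $\rho>N^{-1/2}$ separately.

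**Lemma A.2.** *Assume (C.1), and let toggling a dyad change $f$ by at most $B$. Fix $\delta\in(0,1]$ and $C_0$. Suppose that $|\eta_1-L|\le C_0$ and $B+\delta\le\eta_j/j\le C_0$ for $j=2,3$. Then, uniformly in $\eta$ and $f$,*

$$
\log Z=O(\rho N^2),\qquad \mathbb P_\eta(\mathcal G)\to1.
$$

*Moreover, the means $\mu_j=\mathbb E_\eta[s_j\,|\,\mathcal G]$ satisfy*

$$
\mu_j\le(1+o(1))\,n\,e^{j(B-\eta_1)}\quad(j=1,2,3),\qquad \mu_1\ge(1-o(1))\,n\,e^{-B-\eta_1}. \tag{A.1}
$$

*Proof.* Let $\omega=\exp\{-\eta^Ts+f\}$ and $\ell=\eta_1-B-\delta=L+O(1)$.

*Step 1: edges.* By (2.1), $\omega\le\exp\{-\delta E_1-\ell s_1\}$. Lemma A.1, applied with $\delta/2$, gives

$$
\sum_x\omega(x)e^{\delta E_1(x)/2}\le e^{C\rho N^2}.
$$

This bounds $Z$. Since $Z\ge1$, it also shows that $\mathbb P_\eta(E_1>A\rho N^2)\to0$ for a large constant $A$.

*Step 2: degrees.* Suppose that $E_1(x)\le A\rho N^2$ and that actor $z$ has degree $k>\Delta$. Delete the edges at $z$ to obtain $x'$. At most $\binom k2$ triples are open two-paths centered at $z$. Every other triple that contains $z$ and spans at least two edges includes the edge opposite $z$, so there are at most $E_1(x)$ of these. Put $a=k/(N-1)$, and note that $(k-1)/(N-2)\le a$. By (2.3),

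$$
\begin{aligned}
\log\frac{\omega(x)}{\omega(x')}&\le(B-\eta_1)k+(\eta_1-\eta_2/2)\,ak+O(L\rho N)\\
&\le-\delta k-(1-a)\ell k+o(k).
\end{aligned}
$$

Each $x'$ arises from at most $\binom{N-1}k$ graphs $x$. We claim that

$$
\log\binom{N-1}k-(1-a)\ell k\le o(k). \tag{A.2}
$$

For $L^2\rho\le a\le1-L^{-1/2}$, the left side divided by $k$ is at most $1+\log(1/a)-(1-a)\ell$. This function of $a$ is convex. Its endpoint values are $-2\log L+O(1)$ and $-\sqrt L+O(1)$, so it is negative on the interval. For $a>1-L^{-1/2}$, the binomial coefficient is itself $e^{o(k)}$. This proves (A.2).

It follows that $\mathbb P_\eta(\deg z=k,\ E_1\le A\rho N^2)\le e^{-\delta k/2}$. Summing over $z$ and $k>\Delta$ shows that the maximum degree is at most $\Delta$ with probability $1-o(1)$.

*Step 3: means.* Suppose that $x$ and $x+e$ both lie in $\mathcal G$. At most $2\Delta$ triples contain $e$ and another edge, so (2.3) gives

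$$
\Big|\log\frac{\omega(x+e)}{\omega(x)}+\eta_1\Big|\le B+O(L\Delta/N)=B+o(1).
$$

The set $\mathcal G$ is closed under edge deletion. Hence any $j\le3$ given dyads are all edges with conditional probability at most $(1+o(1))e^{j(B-\eta_1)}$. Summing over triples gives the upper bounds in (A.1).

With probability $1-o(1)$, a given dyad is absent and the maximum degree is at most $\Delta$. Adding that dyad then stays within $\mathcal G$. So each dyad is an edge with conditional probability at least $(1-o(1))e^{-B-\eta_1}$. The lower bound follows from (2.1), because $\mu_2+\mu_3=O(\rho^2N^2)$. ∎

The next lemma collects standard facts about concavity.

**Lemma A.3.** *(a) Let concave functions $g_N:\mathbb R^k\to\mathbb R$ converge almost everywhere to an upper semicontinuous concave function $g:\mathbb R^k\to[-\infty,\infty)$. Suppose that $g$ is finite on some open set and tends to $-\infty$ at infinity. Then $g_N(z)\le C-c\|z\|$ for large $N$, $\max g_N\to\max g$, and limit points of maximizers of $g_N$ maximize $g$.*

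*(b) A continuous log-concave density $q$ on $\mathbb R^k$ gives mass at most $2^ke^{-a/2}$ to the set $\{q\le e^{-a}\max q\}$.*

*Proof.* (a) By Rockafellar and Wets (1998, Theorem 7.17), the assumptions imply that $\limsup g_N(z_N)\le g(z)$ whenever $z_N\to z$. Thus $\limsup\sup_Fg_N\le\sup_Fg$ for compact $F$. Choose $z_0$ with $g_N(z_0)\to g(z_0)>-\infty$, and a ball around $z_0$ on whose boundary $g\le g(z_0)-2$. For large $N$, $g_N$ is uniformly bounded above on the ball and is at most $g_N(z_0)-1$ on its boundary. Concavity along rays from $z_0$ gives the linear bound, and the other claims follow.

(b) Place the mode at $0$. On the given set, $q(z)\le e^{-a/2}\sqrt{q(z)q(0)}\le e^{-a/2}q(z/2)$. Now integrate. ∎

### A.2 Proof of Theorem 3.1

In this proof $s_j$ means $s_j(y)$. The count $E_2(y)$ is at most $E_1(y)$ times the maximum degree. Conditions (C.1)–(C.3) therefore give

$$
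s_3\asymp s_2\ge c\rho^2N^2\ge c,\qquad s_2=o(\rho N^2),\qquad s_1\sim\rho n .
$$

Choose $\varepsilon>0$ with $\liminf r_N>e^{4B+4\varepsilon}$. Put $b=3B+3$ and $I=[L-B-2\varepsilon,\ L+B+2\varepsilon]$. Lemma A.2 applies uniformly at the points $\eta^\circ=(\eta_1^\circ,b,b)$ with $\eta_1^\circ\in I$. Let $\mu$ be the corresponding vector of means. Restricting $Z(\eta)$ to $\mathcal G$ and applying Jensen's inequality gives, uniformly in $\eta\in\mathbb R^3$,

$$
\mathcal L(\eta)-\mathcal L(\eta^\circ)\le-(\eta-\eta^\circ)^T(s-\mu)+o(1). \tag{A.3}
$$

By (A.1), $\mu_2\le(1+o(1))e^{4B+4\varepsilon}\rho^2n$ and $\mu_3=O(\rho^3N^2)$. Since $s_2\sim r_N\rho^2n$, we obtain

$$
cs_2\le s_j-\mu_j\le Cs_2\qquad(j=2,3). \tag{A.4}
$$

*Step 1: the conditional law of $(\eta_2,\eta_3)$.* Fix $\eta_1=\eta_1^\circ\in I$, and write $z=(z_2,z_3)=(\eta_2-b,\eta_3-b)$. Let $q(z)$ be the unnormalized posterior density divided by its value at $z=0$. The prior contributes a factor that is at most $1+o(1)$ everywhere and tends to $1$ on bounded sets.

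The function $Z$ decreases in $\eta_2$ and $\eta_3$. So $q\ge c$ on $[0,1/s_2]\times[0,1/s_3]$, and

$$
\int q\ge c/s_2^2. \tag{A.5}
$$

We next show that, for all $z$,

$$
q(z)\le\exp\{s_2(C-c\|z\|)\}. \tag{A.6}
$$

If $\min(z_2,z_3)\ge-4b$, this follows from (A.3) and (A.4). Suppose instead that $\min(z_2,z_3)=-r<-4b$. The balanced complete bipartite graph has $T_1=T_3=0$, and the complete graph has $T_1=T_2=0$. Hence

$$
\log Z(\eta)\ge\max\Big\{\Big(-\frac{\eta_2}2-B\Big)\Big\lfloor\frac{N^2}4\Big\rfloor,\ \Big(-\frac{\eta_3}3-B\Big)n\Big\}\ge crN^2 .
$$

Both $\log Z(\eta^\circ)$ and $s_2+s_3$ are $o(N^2)$. Therefore

$$
\log q(z)\le-s_2|z_2|-s_3|z_3|+2r(s_2+s_3)-crN^2+o(N^2)\le-cs_2\|z\|,
$$

which completes the proof of (A.6).

By (A.5) and (A.6), the conditional probability of $\|z\|>K$ is at most $C\exp\{-s_2(cK-C)\}$. This tends to zero as $K\to\infty$, uniformly in $\eta_1\in I$ and in large $N$.

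*Step 2: the marginal law of $\eta_1$.* Let $G(\eta_1)$ be the integral of likelihood times prior over $(\eta_2,\eta_3)$. By (A.5) and (A.6), uniformly on $I$,

$$
\log G(\eta_1)=\mathcal L(\eta_1,b,b)+O(s_2+\log^2N)=\mathcal L(\eta_1,b,b)+o(\rho N^2).
$$

At $\eta_1^\circ=L+B+\varepsilon$, (A.1) gives $s_1-\mu_1\ge c\rho N^2$. At $\eta_1^\circ=L-B-\varepsilon$, it gives $s_1-\mu_1\le-c\rho N^2$. So (A.3) yields

$$
G\big(L\pm(B+2\varepsilon)\big)\le e^{-c\rho N^2}\,G\big(L\pm(B+\varepsilon)\big).
$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $G$ is positive, and finite on $I$, it is finite everywhere. If $e$ is an endpoint of $I$, log-concavity bounds the integral of $G$ beyond $e$ by $CG(e)/(\rho N^2)$. The integral over the adjacent subinterval of $I$ of length $\varepsilon$ is at least $\varepsilon G(e)$. Hence the posterior is proper and $\pi(\eta_1\in I|y)\to1$.

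Thus $(\eta_1-L,\eta_2,\eta_3)$ is tight, uniformly in $f$, and (2.2) gives the theorem. ∎

### A.3 Proof of Theorem 3.2

**Part (i).** Write $E=E_1(y)$. Fix $(u,\eta_2,\eta_3)$, and set $\eta_1=L+u/\sqrt E$ and $\lambda=Ne^{-\eta_1}$. Then $\lambda=N\rho+O(N^{-1/2})\to d$, and $\Delta\asymp L^2$.

Suppose first that $\eta_2,\eta_3>0$. For large $N$ we have $\theta_2>0>\theta_3$, and both are $O(L/N)$. Let $\mathbb E_0$ refer to the Bernoulli graph with edge odds $\lambda/N$. By Lemma A.2,

$$
Z=(1+o(1))(1+\lambda/N)^n\,\mathbb E_0\big[e^{\theta_2E_2+\theta_3T};\,\mathcal G\big]. \tag{A.7}
$$

Let $F=\sum_z\binom{\min(\deg z,\lfloor\Delta\rfloor+1)}2$, which equals $E_2$ on $\mathcal G$. Under $\mathbb P_0$, a degree exceeds $\Delta$ with superpolynomially small probability. Hence $\mathbb P_0(\mathcal G)\to1$ and $\mathbb E_0F=N\lambda^2/2+O(1)$.

We use the following inequality (McDiarmid, 1998). If a function of $n$ independent Bernoulli$(p)$ variables changes by at most $a$ in each coordinate, then it deviates from its mean by $v$ or more with probability at most $2\exp\{-v^2/(2npa^2+2av/3)\}$. For $F$ we have $a=O(L^2)$, so

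$$
\mathbb P_0(|F-\mathbb E_0F|>N^{2/3})\le2\exp\{-cN^{1/3}/L^4\}.
$$

Since $\theta_2F=O(L^5)$ everywhere and $\theta_3<0$, this event contributes $o(1)$ to the expectation in (A.7). Also $\mathbb E_0T=O(1)$, so $\theta_3T\to0$ in probability. Therefore

$$
\log Z=n\log(1+\lambda/N)+(2\eta_1-\eta_2)\lambda^2/2+o(1).
$$

Now $n\log(1+\lambda/N)=Ee^{-u/\sqrt E}-d^2/4+o(1)$. Combining this with (2.3) and $L/\sqrt N\to0$, we get

$$
\mathcal L=a_N-u^2/2-(w_2-d^2/2)\eta_2-w_3\eta_3+o(1),
$$

where $a_N=O(N\log N)$ does not depend on $(u,\eta_2,\eta_3)$.

If $\eta_2<0$ or $\eta_3<0$, the balanced complete bipartite graph or the complete graph gives $\log Z\ge cN^2$. In that case $\mathcal L-a_N\to-\infty$.

The prior density, divided by its value at $u=\eta_2=\eta_3=0$, tends to $1$. So a multiple of the posterior density converges almost everywhere to the density of (3.2). Lemma A.3(a) supplies an exponential envelope, and dominated convergence gives convergence in total variation and of all moments. Applied to $\mathcal L-a_N$, the same lemma shows that its maximizer tends to $(0,0,0)$. This gives the statement about $\hat\theta$.

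**Part (ii).** If the claim fails, there is a subsequence along which $\pi(\theta_3\le c_N|y)\ge1/N$ with $c_N\to0$. It suffices to find a further subsequence and a constant $c>0$ for which $\pi(\theta_3\le c|y)$ is exponentially small.

Write $\theta_1=\phi-\log N$, $\theta_2=-\gamma$ and $\lambda=e^\phi$. The normalizing constant at $\theta_3=3\gamma$ is

$$
Z^*(\phi,\gamma)=\sum_x(\lambda/N)^{E_1(x)}e^{-\gamma T_2(x)}.
$$

Let $Z^\circ$ be the same sum restricted to triangle-free graphs. Then $Z\ge Z^\circ$ for every $\theta_3$.

Given $x$, choose a maximal family of vertex-disjoint triangles, say $j$ of them, and delete all edges that meet their vertices. The result is triangle-free, and $T_2$ has not increased. Summing over the family and the other deleted edges gives, for $\gamma\ge0$,

$$
1\le\frac{Z^*}{Z^\circ}\le\sum_{j\ge0}\frac{(N^3/6)^j}{j!}\Big(\frac\lambda N\Big)^{3j}\Big(1+\frac\lambda N\Big)^{3jN}\le\exp\{\lambda^3e^{3\lambda}/6\}. \tag{A.8}
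$$

Define

$$
\Psi_N(\phi,\gamma)=\frac{\phi E_1(y)-\gamma E_2(y)-\log Z^\circ}N,\qquad
\bar{\mathcal L}=\frac{\mathcal L+E_1(y)\log N}N .
$$

Then

$$
\bar{\mathcal L}\le\Psi_N+\theta_3T(y)/N. \tag{A.9}
$$

By (A.8), equality holds up to $o(1)$ at fixed $(\phi,\gamma)$ with $\theta_3=3\gamma\ge0$.

The functions $\Psi_N$ are concave. For $\gamma<0$, the star graph shows that $\Psi_N\to-\infty$. For $\gamma\ge0$, we have $0\le\log Z^\circ\le N\lambda/2$. So along a subsequence, $\Psi_N$ converges on $\{\gamma>0\}$ to a finite concave function. Let $\Psi$ be its upper semicontinuous extension, equal to $-\infty$ for $\gamma<0$.

We check that $\Psi\to-\infty$ at infinity. A bounded degree sequence $(k_z)$ with even sum $2k\to\infty$ is realized by at least $c\,(2k-1)!!/\prod_zk_z!$ graphs (Bender and Canfield, 1978). Hence at least $N^{d'N/2}e^{-CN}$ graphs have $\lfloor d'N/2\rfloor$ edges and degrees that differ by at most one. Their degree variance is at most $1/4$. Take $d'=d\pm\varepsilon$ with $\varepsilon$ small. Since $\lim v_N>1/4$, these graphs satisfy $T_2\le E_2\le E_2(y)-cN$. Keeping only them in $Z^*$ and using (A.8) gives

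$$
\Psi(\phi,\gamma)\le C-\varepsilon|\phi|/2-c\gamma\qquad(\gamma\ge0).
$$

So $\Psi$ attains its maximum $\Psi^*$ at some $(\phi_1,\gamma_1)$, and Lemma A.3(a) gives $\max\Psi_N\to\Psi^*$.

We now find a parameter at which $\liminf\bar{\mathcal L}>\Psi^*$. If $\gamma_1>0$, take $(\phi_1,\gamma_1)$ and $\theta_3=3\gamma_1$. There $\bar{\mathcal L}\to\Psi^*+3\gamma_1w_3$.

Suppose that $\gamma_1=0$. Jensen's inequality gives $\log Z^*\ge N(\lambda-\gamma\lambda^2)/2+o(N)$, so

$$
\Psi^*\le\max_\phi\,(\phi d-e^\phi)/2=d(\log d-1)/2 .
$$

Take $\lambda=d$, and choose $\varepsilon>0$ with $w_2+\varepsilon<d^2/2$. Janson's (1990) inequality states that $\mathbb P_0(E_2\le\mathbb E_0E_2-v)\le e^{-v^2/(2V)}$. Here $V=O(N)$ is the expected number of ordered pairs of two-stars, possibly equal, that share an edge. Thus $\mathbb P_0(E_2\le(w_2+\varepsilon)N)\le e^{-cN}$. For small fixed $\gamma>0$, it follows that

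$$
Z^\circ\le(1+d/N)^n\,\mathbb E_0e^{-\gamma E_2}\le2\exp\{Nd/2-\gamma(w_2+\varepsilon)N\}.
$$

At $\theta_3=3\gamma$, (A.8) then gives $\liminf\bar{\mathcal L}\ge\Psi^*+\gamma\varepsilon$.

On the other hand, (A.9) gives $\bar{\mathcal L}\le\Psi^*+cw_3+o(1)$ uniformly on $\{\theta_3\le c\}$. The parameter just found has norm $O(\log N)$, so the prior costs at most a factor $e^{O(\log^2N)}$ there. For small $c$, the posterior density on $\{\theta_3\le c\}$ is therefore exponentially smaller than its maximum. Lemma A.3(b) finishes the proof. ∎

### A.4 Proof of Theorem 3.3

Fix $K$, and put

$$
\mathcal R=\{\theta:\ |\theta_1+L|\le K+1,\ |\theta_2|\le4L/N,\ |\theta_3|\le4L/N\}.
$$

**Lemma A.4.** *Let $X_i$ be the inner chain after $i$ updates. Uniformly in $\theta\in\mathcal R$ and $i\le e^N$,*

$$
\mathbb E\|S(X_i)\|=O(N),\qquad \mathbb E\,(T(X_i)-T(y))^+=O(1).
$$

*Proof.* Let $\zeta$ be the first time that a degree exceeds $8N/L$ or, for TNT only, that $E_1>AN$. The constant $A$ is chosen below. Before $\zeta$, the conditional odds of every dyad lie in $[c/N,C/N]$, with constants that do not depend on $A$. We claim that every set $F$ of $k$ dyads absent from $y$ satisfies

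$$
\mathbb P(F\subset X_i,\ i\le\zeta)\le(C/N)^k. \tag{A.10}
$$

For the Gibbs sampler, condition on the scan order. Each dyad of $F$ must have been set to one at its latest update, and this has conditional probability at most $C/N$.

For TNT, before $\zeta$, a given non-edge is added with probability at most $C_1/N^2$. A given edge is deleted with probability

$$
\frac12\min\Big\{\frac1{E_1},\ \frac1{\text{odds}\cdot(n-E_1+1)}\Big\}\ge\frac{c_1}N ,
$$

where we may take $c_1\le1/(2A)$. Let $q_k(i)$ be the largest probability in (A.10) over sets of size $k$. It vanishes for $k>AN+1$. For the other $k\ge1$, we have $q_k(0)=0$ and

$$
q_k(i+1)\le(1-c_1k/N)\,q_k(i)+(C_1k/N^2)\,q_{k-1}(i).
$$

Induction on $i$ gives (A.10) with $C=C_1/c_1$.

Next we show that $\mathbb P(\zeta\le e^N)=O(e^{-2N})$. Since $E_2(y)=O(N)$, the degrees of $y$ are $O(\sqrt N)$. An actor whose degree exceeds $8N/L$ has therefore gained at least $k=\lceil4N/L\rceil$ edges. By (A.10) and $L\sim\log N$, this happens at a given time $i\le\zeta$ with probability at most $N(Ce/k)^k=e^{-(4+o(1))N}$. A union bound over $i$ handles the degrees.

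For TNT we must also control $E_1$. Choose $A_0>d$ so large that, before $\zeta$ and when $E_1\ge A_0N$, deletions are always accepted and additions are accepted with probability at most $1/10$. In such states $e^{E_1}$ decreases in expectation. Hence

$$
\mathbb E\exp\{E_1(X_{i\wedge\zeta})\}\le(i+1)e^{A_0N+1}.
$$

Markov's inequality with $A=A_0+3$ gives the required bound.

Since $\|S\|=O(N^3)$, the event $\zeta<i$ contributes $o(1)$ to both expectations in the lemma. On its complement, (A.10) shows that the expected number of new edges and new two-stars is $O(N)$. The expected number of triangles with one, two or three new edges is at most

$$
T_2(y)\,\frac CN+NE_1(y)\Big(\frac CN\Big)^2+N^3\Big(\frac CN\Big)^3=O(1).\qquad∎
$$

To prove the theorem, put $V_t=N\theta_3^{(t)}+3L$ and $h=\epsilon D_{33}N^2$. Then

$$
V_{t+1}=V_t+\beta_t+\sqrt h\,\xi_t,\qquad \beta_t=\frac h{2N}\,\hat g_{t,3},
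$$

where $\xi_t$ is standard Gaussian and independent of $\beta_t$ and the past. A visit to $\mathcal A_K$ requires $|V_t|\le K$. If $h\to\infty$, this has probability $O(h^{-1/2})$ at every $t\ge1$. Passing to subsequences, we may therefore assume that $h$ is bounded.

Fix a large $R>K+2$, put $J=\lceil R^{3/2}/h\rceil$, and start at any point of $\mathcal A_K$. Let $\tau_0$ be the exit time from $\mathcal R$. The diagonal entries of $D$ are comparable. So Lemma A.4 and Doob's inequality bound the expected maximal displacement of $N\theta^{(t)}$ up to time $J\wedge\tau_0$ by $C(Jh+\sqrt{Jh})$. Leaving $\mathcal R$ requires a displacement of at least $L-K\to\infty$. Together with the second bound of Lemma A.4, this gives

$$
\mathbb P(\tau_0\le J)\to0,\qquad \mathbb E\sum_{t<J\wedge\tau_0}\beta_t^-\le\frac{CJh}N\to0. \tag{A.11}
$$

Let $\tau_1$ be the first $t$ with $V_t+\beta_t\ge R$, and put $\tau=J\wedge\tau_0\wedge\tau_1$. The function $\varphi(v)=\log(1+e^v)$ is increasing and $1$-Lipschitz, with $\varphi''>0$. Since $h$ is bounded,

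$$
\mathbb E\,\varphi(v+\beta+\sqrt h\,\xi)\ge\varphi(v)+ch\,\mathbf 1\{|v|\le K\}-\beta^-
$$

for all real $v$ and $\beta$. The event $\{t<\tau\}$ is determined before $\xi_t$ is drawn. Also $V_\tau\le R+\sqrt h\max_{t<J}|\xi_t|$. Summing the last display over $t<\tau$ gives

$$
ch\;\mathbb E\,\#\{t<\tau:|V_t|\le K\}\le R+1+\sqrt{Jh}+o(1)=O(R).
$$

By (A.11) and Kolmogorov's inequality, the probability that $V_t\le K$ for some $t$ with $\tau_1<t\le J\wedge\tau_0$ is at most

$$
\frac{Jh}{(R-K-1)^2}+o(1)=O(R^{-1/2})+o(1).
$$

The single time $\tau_1$ accounts for a fraction $1/J=O(R^{-3/2})$ of the first $J$ iterations. The expected fraction of these iterations spent in $\mathcal A_K$ is therefore $O(R^{-1/2})+o(1)$, uniformly over starting points in $\mathcal A_K$.

Finally, divide an arbitrary run into blocks of length $J$, and apply the strong Markov property at the first visit to $\mathcal A_K$ in each block. The long-run expected fraction obeys the same bound. Let $N\to\infty$ and then $R\to\infty$. The statement about stationary laws follows from Theorem 3.2(i). ∎
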